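\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\eps{\varepsilon}
\newcommand\Prob{\mathbb{P}}
\newcommand\Ex{\mathbb{E}}
\newcommand\ind{\mathbb{I}}
\newcommand\Bb{\mathbb{B}}
\newcommand\Db{\mathbb{D}}
\newcommand\Kb{\mathbb{K}}
\newcommand\Mb{\mathbb{M}}
\newcommand\Qb{\mathbb{Q}}
\newcommand\Ac{\mathcal{A}}
\newcommand\Dc{\mathcal{D}}
\newcommand\Ec{\mathcal{E}}
\newcommand\Gc{\mathcal{G}}
\newcommand\Hc{\mathcal{H}}
\newcommand\Sc{\mathcal{S}}
\newcommand\weak{\rightsquigarrow}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

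\title{A note on the possible limits of the sequential multivariate empirical process under strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which processes occur as weak limits of the sequential $d$-dimensional empirical process of a strongly mixing sequence with a given marginal distribution. They are exactly the Kiefer processes built on a centered Gaussian law on the support of the corresponding Brownian bridge, and all of them occur with $\alpha_n=O(1/\log n)$. For covariances that dominate that of the bridge by a factor greater than one, there is a dichotomy. If the covariance form is lower semicontinuous on $L^2$, it is attained at every non-summable mixing rate. Otherwise, it is attained at no rate $(\log n)^{-b}$ with $b>1$.
\end{abstract}

\section{Introduction}

Fix a distribution $P$ on $[0,1]^d$ with uniform margins and distribution function $C$. All sequences $(\bm U_i)_{i\in\Z}$ in this note are strictly stationary with $\bm U_0\sim P$. We consider the processes
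\[
\Bb_n(s,\bm u)=\frac1{\sqrt n}\sum_{i=1}^{\ip{sn}}\{\ind(\bm U_i\le\bm u)-C(\bm u)\},\qquad \Db_n(\bm u)=\Bb_n(1,\bm u),
\]
for $(s,\bm u)\in[0,1]^{d+1}$. The symbol $\weak$ stands for weak convergence with respect to the supremum norm $\|\cdot\|$, as in \cite{VanWel96}. Serial dependence of a stationary sequence $X$ is measured by
\[
\alpha_n(X)=\sup\{|\Prob(A\cap B)-\Prob(A)\Prob(B)|: A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge n)\},
\]
and strong mixing means that $\alpha_n(X)\to0$. For $X=(\bm U_i)$ we write $\alpha_n$.

Sufficient conditions for convergence have a long history, see for instance \cite{BerPhi77}. The condition $\alpha_n=O(n^{-a})$ with $a>1$ was shown to suffice in every dimension by \cite{Rio00} for $\Db_n$ and by \cite{Buc15} for $\Bb_n$. Classes of functions are treated in \cite{Moh20} and \cite{SchSte24}, among others. In B\"ucher's theorem, the limit is centered Gaussian with covariance
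\begin{equation}\label{eq:cov}
(s\wedge t)\sum_{i\in\Z}\Cov\{\ind(\bm U_0\le\bm u),\ind(\bm U_i\le\bm v)\}.
\end{equation}

We ask the converse question: \emph{given $C$, which processes can be the limit of $\Bb_n$, and how does this depend on the mixing rate?} Formula \eqref{eq:cov} does not reveal whether the limit of $\Db_n$ can be smooth, or one-dimensional, or a fractional Brownian bridge. Critical values for goodness-of-fit and change point tests are quantiles of functionals of this limit, so it is useful to know what mixing alone implies about it.

We know of no earlier answer. The closest results concern scalar sums. \cite{BurDen87} and \cite{Vol99} realize Gaussian limits in every aperiodic dynamical system, and \cite{DurVol10} show that normalized sums of an indicator can approach every law along subsequences. These constructions do not control mixing coefficients. Mixing sequences with unusual limit behavior are constructed in \cite{Bra99} and \cite{GirVol14}, among others. One-dimensional limits of empirical processes arise in \cite{DehTaq89}, under long memory and with a normalization other than $\sqrt n$.

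We answer the question completely for the class of all strongly mixing sequences. Apart from Gaussianity, the only restriction is that the limit of $\Db_n$ lives on the support of the $C$-Brownian bridge, and every such limit is attained with $\alpha_n=O(1/\log n)$. As the mixing gets faster, two restrictions appear. At the rate $(\log n)^{-b}$, $b>1$, the covariance form must be lower semicontinuous. For covariances that dominate that of the bridge by a factor greater than one, this condition is also sufficient, at every non-summable rate. A second restriction, on the quadratic variation, appears exactly when the coefficients become summable, that is, at the boundary $a=1$ of B\"ucher's theorem. In the summable range we show that the limits are dense among all candidates, but we do not describe them completely.

The main tool, Lemma~\ref{lem:step}, moves the long-run covariance matrix of a finite-valued sequence close to any prescribed target. It keeps the marginal distribution, and its cost in mixing coefficients is arbitrarily small.

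\section{Main results}

A \emph{rate} is a nonincreasing sequence of positive numbers tending to zero. Gaussian variables are always centered. Let $G^\circ$ be the $C$-Brownian bridge, that is, the limit of $\Db_n$ for independent observations. Its topological support is the uniform closure $\Ec$ of the continuous functions
\[
h_\phi(\bm u)=\int_{[\bm0,\bm u]}\phi\,dP,\qquad \phi\text{ bounded and measurable},\quad \int\phi\,dP=0.
\]
For $d=1$, the space $\Ec$ consists of all continuous functions vanishing at $0$ and $1$. For a Gaussian element $G$ of $\Ec$, let $\Kb_G$ be the continuous Gaussian process on $[0,1]^{d+1}$ with covariance $(s\wedge t)\,\Ex\{G(\bm u)G(\bm v)\}$. We say that $(\bm U_i)$ \emph{generates} $G$ if $\Bb_n\weak\Kb_G$.

\begin{theorem}\label{theo:all}
\begin{enumerate}
\item[(a)] If $(\bm U_i)$ is strongly mixing and $\Bb_n$ converges weakly to a tight limit, then $(\bm U_i)$ generates some Gaussian element of $\Ec$.
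\item[(b)] Let $(a_n)$ be a rate with $\sum_n a_n/n=\infty$ and $\inf_n na_n>0$. Every Gaussian element of $\Ec$ is generated by a sequence with $\alpha_n\le a_n$ for all $n\ge1$.
\item[(c)] Every Gaussian element of $\Ec$ is a weak limit of elements generated by sequences with exponentially decaying $\alpha_n$.
\end{enumerate}
\end{theorem}

Let $\Sc$ be the linear span of the indicators $\ind_{[\bm0,\bm u]}$. For $f=\sum_jc_j\ind_{[\bm0,\bm u_j]}$ put
\[
G(f)=\sum_jc_jG(\bm u_j),\qquad \Gamma(f)=\Ex\,G(f)^2.
\]
For $G=G^\circ$ we have $\Gamma(f)=\Var_P(f)$.

\begin{theorem}\label{theo:gap}
Let $G$ be a Gaussian element of $\Ec$ such that $\Gamma\ge c\Var_P$ on $\Sc$ for some $c>1$. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $b>1$, $G$ is generated by a sequence with $\alpha_n=O((\log n)^{-b})$.
\item[(ii)] $\Gamma$ is lower semicontinuous on $\Sc$ with respect to the norm of $L^2(P)$.
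\item[(iii)] For every rate with $\sum_na_n=\infty$, $G$ is generated by a sequence with $\alpha_n\le a_n$ for all $n\ge1$.
\end{enumerate}
\end{theorem}

For example, let $d=1$ and $G=2G^\circ+\xi h$, where $h\in\Ec$ and $\xi$ is an independent standard normal variable. The square of a linear functional is lower semicontinuous only if the functional is continuous. Hence (ii) holds if and only if $h$ is absolutely continuous with $h'\in L^2$.

The next result needs no domination. Let $\Ac_k$ be the collection of those cubes $\prod_{j}((i_j-1)2^{-k},i_j2^{-k}]$ that have positive $P$-measure.

\begin{proposition}\label{prop:nec}
Suppose that $(\bm U_i)$ generates $G$.
\begin{enumerate}
\item[(a)] Let $\alpha_n=O((\log n)^{-b})$ for some $b>1$. If $f_j,f\in\Sc$, $f_j\to f$ in $P$-probability and $\sup_j\int|f_j|\,dP<\infty$, then $\Gamma(f)\le\liminf_j\Gamma(f_j)$.
\item[(b)] If $\sum_n\alpha_n<\infty$, then
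\[
\lim_{k\to\infty}\sum_{A\in\Ac_k}\Gamma(\ind_A)=\sum_{i\in\Z}\Prob(\bm U_i=\bm U_0)\in[1,\infty).
\]
\end{enumerate}
\end{proposition}

A single family of processes exhibits both thresholds.

\begin{corollary}\label{cor:fbm}
Let $d=1$, let $B_H$ be a standard fractional Brownian motion with Hurst index $H$, and let $G(u)=H^{-1/2}\{B_H(u)-uB_H(1)\}$.
\begin{enumerate}
\item[(a)] For $H<1/2$ and any rate $(a_n)$, $G$ is generated by a sequence with $\alpha_n=O(a_n)$ if and only if $\sum_na_n=\infty$.
\item[(b)] For $H>1/2$ and $b>0$, $G$ is generated by a sequence with $\alpha_n=O((\log n)^{-b})$ if and only if $b\le1$.
\end{enumerate}
\end{corollary}

The proofs use three lemmas from Section~\ref{sec:aux} and some standard facts. Bounded stationary sequences of random vectors with summable mixing coefficients satisfy the functional central limit theorem \citep{DouMasRio94}. For series expansions of Gaussian elements, the It\^o--Nisio theorem, L\'evy's inequality and the contraction principle, see Chapters 2--4 of \cite{LedTal91}. Finally, $G_k\weak G$ implies $\Kb_{G_k}\weak\Kb_G$: the covariances converge, and tightness follows from L\'evy's inequality and $\sup_k\Ex\|G_k\|^4<\infty$. Unless stated otherwise, distances between laws are bounded Lipschitz distances.

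We also need some terminology. Let $X$ be a stationary sequence with values in a finite set $\Ac$ and marginal probability vector $p$. With $e_A$ denoting the unit vectors of $\R^\Ac$, the centered counts $S_n(X)=\sum_{i=1}^n(e_{X_i}-p)$ lie in $V=\{z\in\R^\Ac:\sum_Az_A=0\}$. Let $Z_n(X)$ be the polygonal process on $[0,1]$ with value $S_i(X)/\sqrt n$ at $i/n$. We call $X$ \emph{regular with covariance $\Sigma$} if $\alpha_n(X)$ decays exponentially, $\Sigma=\lim_n\Cov\{S_n(X)\}/n$ is positive definite on $V$, and, for some $K$,
\begin{equation}\label{eq:subg}
\Ex\exp\langle\lambda,S_n(X)\rangle\le\exp(Kn|\lambda|^2),\qquad\lambda\in V,\ n\ge1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:all}]
(a) Denote the limit by $\Bb$ and fix $\bm u_1,\dots,\bm u_r$. The process $s\mapsto(\Bb(s,\bm u_j))_{j\le r}$ is continuous, because the jumps of $\Bb_n$ in $s$ are at most $n^{-1/2}$. Its increments are stationary. They are independent over separated intervals by mixing, and hence over adjacent intervals by continuity. It is therefore a Brownian motion with drift. The identity $\Bb_{4n}(1/4,\cdot)=\Bb_n(1,\cdot)/2$ forces the drift to vanish. Since tight laws are determined by their finite-dimensional distributions, it remains to show that $G=\Bb(1,\cdot)\in\Ec$ almost surely.

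Let $D$ be the closed linear span of the continuous functions and the functions $\ind(\bm x\le\cdot)$. Then $G$ lies almost surely in a fixed separable subset $D_0$ of $D$. For $j\le d$ and $t\in[0,1]$ define the continuous seminorm
\[
J_{j,t}(x)=\lim_{\delta\searrow0}\sup\{|x(\bm u)-x(\bm v)|:\ u_i=v_i\text{ for }i\ne j,\ |u_j-t|\vee|v_j-t|\le\delta\}.
\]
For each $x\in D$, it vanishes for all but countably many $(j,t)$. By separability, all but countably many of these seminorms vanish identically on $D_0$. For each remaining pair, $J_{j,t}(\Db_n)=0$ almost surely because the margins are continuous, and so $J_{j,t}(G)=0$ almost surely. By compactness of $[0,1]$, $G$ is then continuous in each coordinate, uniformly in the others. Thus $G$ is continuous.

Let $\mu$ be a finite signed measure annihilating $\Ec$. By Fubini's theorem, $\bm x\mapsto\mu([\bm x,\bm1])$ is orthogonal to all bounded centered $\phi$, hence $P$-almost surely constant. This gives $\int\Db_n\,d\mu=0$, and therefore $\int G\,d\mu=0$, almost surely. By the Hahn--Banach theorem and separability, $\Ec$ is the common kernel in $C([0,1]^d)$ of countably many such $\mu$. This proves (a).

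\smallskip
(b) Let $\Pi_k$ denote conditional expectation under $P$ given $\Ac_k$, let $V_k$ be the space $V$ for the alphabet $\Ac_k$, and define the injective linear map
\[
L_k:V_k\to\Ec,\qquad (L_kz)(\bm u)=\sum_{A\in\Ac_k}z_AP([\bm0,\bm u]\mid A).
\]
The spaces $L_kV_k$ increase, and their union is dense in $\Ec$ because $\Pi_k\phi\to\phi$ in $L^1(P)$. Truncate a series expansion of $G$, approximate its terms from these spaces and add a small independent Gaussian vector. This yields covariances $\Sigma_k'$, positive definite on $V_k$, such that $G_k=L_kN(0,\Sigma_k')\weak G$. Also put
\[
G_k^\circ=\Ex\{G^\circ\mid G^\circ(\ind_A),A\in\Ac_k\}.
\]
Then $G_k^\circ(f)=G^\circ(\Pi_kf)$, and $\Ex\|G^\circ_k-G^\circ\|\to0$ by martingale convergence.

\emph{The induction.} We construct sequences $\bm U^{k}$, $k\ge0$, with marginal $P$ and the following structure. The $\Ac_k$-cells of the observations form a regular sequence, with covariance $\Sigma_k$, say. Given all cells, the observations are independent, and an observation in the cell $A$ has law $P(\cdot\mid A)$. Such a sequence has the same mixing coefficients as its sequence of cells. With $F_k=L_kN(0,\Sigma_k)$, conditioning on the cells gives
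\begin{equation}\label{eq:lrv}
\lim_{n\to\infty}\frac1n\Var\sum_{i=1}^nf(\bm U_i^{k})=\Ex F_k(f)^2+\int(f-\Pi_kf)^2\,dP,\qquad f\in\Sc.
\end{equation}

Let $\bm U^0$ be an independent sequence and $N_0=1$. Given $\bm U^{k-1}$, let $X$ be the sequence of its $\Ac_k$-cells. It is regular: \eqref{eq:subg} follows from Hoeffding's lemma applied conditionally on the $\Ac_{k-1}$-cells, and its covariance $\Sigma$ is positive definite by \eqref{eq:lrv}. Moreover, \eqref{eq:lrv} shows that $F_k'=L_kN(0,\Sigma)$ is distributed as $F_{k-1}+(G_k^\circ-G_{k-1}^\circ)$, with $F_{k-1}$ independent of $G^\circ$.

Apply Lemma~\ref{lem:step} to $X$ and $\Sigma_k'$, and let $X^{m}$ be the resulting sequences. By part (iv), there is $N_k>N_{k-1}$ such that, for all $m,n\ge N_k$, the law of $L_kZ_n(X^m)$ is within $1/k$ of that of $\Kb_F$ for some
\begin{equation}\label{eq:between}
F=\sqrt{1-\theta}\,F_k'+\sqrt\theta\,G_k,\qquad\theta\in[0,1],
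\end{equation}
where the summands are independent. By part (iii), we can then choose $m_k\ge2^kN_k$ so large that, with $\Sigma_k$ the covariance of $X^{m_k}$, the laws of $F_k$ and $G_k$ are within $1/k$. Let $\bm U^k$ be the sequence with cells $X^{m_k}$. Note that $F_k\weak G$ and $F_k'\weak G$. Hence the elements \eqref{eq:between} converge weakly to $G$, uniformly in $\theta$.

\emph{The limiting sequence.} Both $\bm U^{k-1}$ and $\bm U^k$ arise from their $\Ac_k$-cells by the same randomization. By Lemma~\ref{lem:step}(ii), the laws of $n$ consecutive terms therefore differ by at most $n/m_k$ in total variation. So the finite-dimensional laws converge in total variation to those of a stationary sequence $(\bm U_i)$ with marginal $P$. Mixing coefficients can be computed from events involving finitely many coordinates. Thus Lemma~\ref{lem:step}(i) gives $\alpha_n\le a_n\sum_k1/m_k\le a_n$.

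\emph{Convergence.} Define $k=k(n)$ by $N_k\le n<N_{k+1}$. The first $n$ terms of $\bm U$ and of $\bm U^k$ are within $n\sum_{j>k}1/m_j\le2^{-k}$ in total variation. We may therefore compute $\Bb_n$ from $\bm U^{k(n)}$. Put $\Bb_n'=L_kZ_n(X^{m_k})$. By the choice of $N_k$, we have $\Bb_n'\weak\Kb_G$.

Let $\underline{\bm u}$ be $\bm u$ rounded down to the grid of mesh $2^{-k}$. Up to an error of at most $n^{-1/2}$, the difference $(\Bb_n-\Bb_n')(s,\bm u)$ is the conditionally centered sum in Lemma~\ref{lem:vc} for the set $[\bm0,(s,\bm u)]\setminus[\bm0,(s,\underline{\bm u})]$, with $\Gc$ generated by the cells. The set $[\bm0,\bm u]\setminus[\bm0,\underline{\bm u}]$ is covered by $d$ slabs of the grid, and $\Db_n=\Bb_n'(1,\cdot)$ at grid points. In the notation of that lemma,
\[
\nu_n\le d\,(2^{-k}+2n^{-1/2}\|\Bb_n'\|)\to0
\]
in probability. Hence $\Ex\|\Bb_n-\Bb_n'\|\to0$, which proves (b).

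\smallskip
(c) The sequence $\bm U^k$ mixes exponentially fast. By Theorem 1 of \cite{Buc15} and \eqref{eq:lrv}, it generates $F_k+(G^\circ-G_k^\circ)$, with $F_k$ independent of $G^\circ$. These elements converge weakly to $G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
(a) After scaling all functions, we may assume that $2\Gamma(f)\le1$. Let $(\bm U_i')$ be an independent copy of $(\bm U_i)$ and put
\[
T_n(g)=n^{-1/2}\sum_{i=1}^n\{g(\bm U_i)-g(\bm U_i')\},\qquad g\in\Sc.
\]
The summands form a symmetric sequence with mixing coefficients at most $2\alpha_n$, and $T_n(g)\weak N(0,2\Gamma(g))$. Lemma~\ref{lem:trunc} applies to all $f_j$ with the same constants. For fixed $n$, we have $T_n(f_j)\to T_n(f)$ in probability. Therefore
\[
2\liminf_{j\to\infty}\Gamma(f_j)\ge\min[1,\Ex\{T_n(f)^2\wedge M_n\}]-\delta_n.
\]
As $n\to\infty$, the lower limit of the right-hand side is at least $2\Gamma(f)$.

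(b) Here the covariance is given by \eqref{eq:cov}, so that $\sum_{A\in\Ac_k}\Gamma(\ind_A)=\sum_{i\in\Z}c_{ik}$ with
\[
c_{ik}=\sum_{A\in\Ac_k}\{\Prob(\bm U_0\in A,\bm U_i\in A)-P(A)^2\}\to\Prob(\bm U_i=\bm U_0),\qquad k\to\infty.
\]
The number $c_{ik}$ is the average of $\Cov\{g(\bm U_0),g(\bm U_i)\}$ over all choices of signs in $g=\sum_A\pm\ind_A$. Hence $|c_{ik}|\le4\alpha_{|i|}$ for $i\neq0$, and dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:gap}]
Clearly (iii) implies (i), and (i) implies (ii) by Proposition~\ref{prop:nec}(a). Assume (ii), and fix a non-summable rate, without loss of generality with $a_1\le1/2$.

\emph{Decomposition of $\Gamma$.} We use the classical link between lower semicontinuity and closability of quadratic forms, see \cite{Sim78}. The form $R=\Gamma-\Var_P$ is lower semicontinuous and at least $(c-1)\Var_P$. Let $\Hc$ be the completion, under $R^{1/2}$, of the $P$-centered elements of $\Sc$ modulo null functions. It is a separable Hilbert space, and the inclusion extends to a bounded map $\iota:\Hc\to L^2(P)$. This map is injective. Indeed, if $(f_k)$ is Cauchy in $\Hc$ and tends to zero in $L^2(P)$, then $R(f_k)\le\liminf_lR(f_k-f_l)$, which tends to zero with $k$.

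It follows that $\iota^*$ maps the bounded centered functions onto a dense subspace of $\Hc$. The Gram--Schmidt procedure gives an orthonormal basis $(\iota^*\phi_j)_{j\ge1}$ with bounded centered $\phi_j$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\Gamma(f)=\Var_P(f)+\sum_{j\ge1}\Big(\int f\phi_j\,dP\Big)^2,\qquad f\in\Sc.
\end{equation}
Write $h_j=h_{\phi_j}$, and let $\xi_j$ be independent standard normal variables, independent of $G^\circ$. By \eqref{eq:parseval} and the It\^o--Nisio theorem, $G^\circ+\sum_j\xi_jh_j$ converges uniformly to a copy of $G$. In particular, $\|h_j\|\to0$.

\emph{Construction.} We create each term of \eqref{eq:parseval} by rare long runs, a device familiar from counterexamples to the central limit theorem \citep{Dav73,DouMasRio94}. Independent sequences $\sigma^j$ and integers $1=N_0<N_1<\cdots$ are defined recursively. Given $N_{j-1}$, put $v_j=4^jN_{j-1}\max(1,\|\phi_j\|^2)$. For an integer $M$ to be chosen, let $a_l'=a_l\ind(l\le M)$. Independently at each site $i\in\Z$, start an interval $\{i,\dots,i+\ell_i-1\}$ carrying an independent random sign, where
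\[
\Prob(\ell_i=l+1)=2^{-j}\,\frac{a_l'-a_{l+1}'}{l+1},\qquad1\le l\le M,
\]
and $\ell_i=0$ otherwise. The expected number of intervals covering both $0$ and $n$ is $q_n=\Ex(\ell_0-n)_+$. It satisfies
\[
q_0\le\frac14,\qquad q_n\le2^{-j}a_n\quad(n\ge1),\qquad\sum_{n\ge1}q_n=2^{-j-1}\sum_{n\le M}a_n.
\]
Assign each covered site to the covering interval with the earliest start. Let $\sigma_i^j$ be $t$ times the sign of the interval to which $i$ is assigned, and zero if $i$ is uncovered. Then $\sigma^j$ is stationary, centered and finitely dependent, and $\Ex\sigma_0^j\sigma_n^j\ge t^2q_n(1-q_0)$. Since $\sum_na_n=\infty$, we can choose $M$ and $t\in(0,1]$ such that $\sum_{n\ne0}\Ex\sigma_0^j\sigma_n^j=v_j$.

Let $Y_n^j(s)=(nv_j)^{-1/2}\sum_{i=1}^{\ip{sn}}\sigma_i^j$. Then $Y_n^j\weak\beta_jB_j$, where $B_j$ is a standard Brownian motion and $\beta_j^2=1+\Ex(\sigma_0^j)^2/v_j\le2$. The sites assigned to one interval are consecutive. Doob's inequality, applied conditionally on the intervals, therefore gives $\Ex\|Y_n^j\|^2\le4\Ex Y_n^j(1)^2\le8$. Hence we can choose $N_j>N_{j-1}$ such that, for every $n\ge N_j$, there is a coupling with
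\begin{equation}\label{eq:couple}
\|h_j\|\,\Ex\|Y_n^j-\beta_jB_j\|\le2^{-j}.
\end{equation}

Let $\Gc$ be the $\sigma$-field generated by all $\sigma^j$. Given $\Gc$, draw the $\bm U_i$ independently, using one auxiliary uniform variable per site, with $P$-densities
\[
1+\sum_{j\ge1}v_j^{-1/2}\sigma_i^j\phi_j\in[0,2].
\]
This sequence is stationary with marginal $P$. Deleting all intervals that start at sites $i\le0$ makes $(\bm U_i)_{i\ge n}$ independent of the original past $(\bm U_i)_{i\le0}$. The deletion changes $(\bm U_i)_{i\ge n}$ only if one of these intervals covers $n$. Thus $\alpha_n\le\sum_j2^{-j}a_n=a_n$.

\emph{Convergence.} Write $\Bb_n=\Mb_n+\sum_jY_n^jh_j$, where $\Mb_n$ is centered conditionally on $\Gc$. For independent $B_j$, the series $\sum_j\beta_jB_jh_j$ converges uniformly in mean, by the contraction principle and L\'evy's inequality. Let $N_{k-1}<n\le N_k$ and $r<k$. For $j<k$ we use \eqref{eq:couple}, and for $j>k$ the bound $\|Y_n^jh_j\|\le\|\phi_j\|\sqrt{n/v_j}\le2^{-j}$. This gives
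\[
\Ex\Big\|\sum_{j>r}Y_n^jh_j\Big\|\le\Ex\Big\|\sum_{j>r}\beta_jB_jh_j\Big\|+2^{-r}+3\|h_k\|.
\]
The right-hand side vanishes as $n\to\infty$ and then $r\to\infty$. Consequently $\sum_jY_n^jh_j\weak\sum_j\beta_jB_jh_j$.

By the ergodic theorem and Lindeberg's theorem, the finite-dimensional laws of $\Mb_n$ given $\Gc$ converge almost surely. The limit is Gaussian with independent increments in $s$, and its variance form at time $s$ is $s$ times
\[
\Var_P(f)-\sum_j(\beta_j^2-1)\Big(\int f\phi_j\,dP\Big)^2.
\]
Since this law is not random, $\Mb_n$ is asymptotically independent of $\sum_jY_n^jh_j$. By \eqref{eq:parseval}, the two limiting covariances add up to that of $\Kb_G$.

For tightness of $\Mb_n$, apply Lemma~\ref{lem:vc} to the sets $[\bm0,\bm x]\setminus[\bm0,\bm y]$ with $|\bm x-\bm y|\le\delta$. The conditional densities are at most $2$, so a first application, with $\nu_n\le1$, shows that $\Ex\nu_n\le(2d+1)\delta+O(n^{-1/2})$. A second application then yields asymptotic equicontinuity.
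\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fbm}]
For $f\in\Sc$ put $g=(f-\int f\,dP)\ind_{[0,1]}$, so that $G(f)=H^{-1/2}\int g\,dB_H$.

(a) For $H<1/2$,
\[
\Gamma(f)=\frac{1-2H}2\iint_{\R^2}\{g(x)-g(y)\}^2|x-y|^{2H-2}\,dx\,dy.
\]
This form is lower semicontinuous by Fatou's lemma. Pairs with exactly one point in $[0,1]$ contribute $\int_0^1g(x)^2\{x^{2H-1}+(1-x)^{2H-1}\}\,dx\ge2\Var_P(f)$. So Theorem~\ref{theo:gap} covers all non-summable rates. Summable rates are excluded by Proposition~\ref{prop:nec}(b), since $\sum_{A\in\Ac_k}\Gamma(\ind_A)\ge2^k(2^{-kH}-2^{-k})^2\to\infty$.

(b) Theorem~\ref{theo:all}(b) covers $b\le1$. For $H>1/2$,
\[
\Gamma(f)=(2H-1)\iint_{[0,1]^2}g(x)g(y)|x-y|^{2H-2}\,dx\,dy,
\]
and the kernel is integrable. Let $f=\ind_{[0,1/2]}$. Divide $(0,1/2]$ into $N$ equal intervals, and let $A$ consist of the first $1/j$ of each. For fixed $j$ and $N\to\infty$, the centered functions $f_j=f-j\ind_A$ tend to zero in the weak$^*$ topology of $L^\infty$. So we can choose $N=N(j)$ with $\Gamma(f_j)\le1/j$. On the other hand, $\int|f_j|\,dP\le1$, $P(f_j\ne f)=1/(2j)$ and $\Gamma(f)>0$. Proposition~\ref{prop:nec}(a) excludes $b>1$.
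\end{proof}

\section{Auxiliary Lemmas}\label{sec:aux}

The first lemma uses Gaussian sequences whose spectral density varies very slowly near zero. The mixing properties of such sequences are classical, see Chapter V of \cite{IbrRoz78}. We rely on two published results.

First, the maximal correlation between two jointly Gaussian families equals the supremum of the correlations between their linear combinations, and it bounds their strong mixing coefficient \citep{KolRoz60}.

Second, let $Y_1,\dots,Y_r$ be jointly Gaussian vectors, each standard normal, whose joint covariance matrix is at most $\Lambda$ times the identity. Then, by Theorem 1 of \cite{CheDafPao15},
\begin{equation}\label{eq:holder}
\Ex\prod_ig_i(Y_i)\le\prod_i\{\Ex g_i(Y_i)^\Lambda\}^{1/\Lambda}
\end{equation}
for all measurable $g_i\ge0$. By Jensen's inequality, each $g_i$ may also depend on its own independent auxiliary variable. Taking $g_i=e^{t\varphi_i}$ and expanding at $t=0$ gives, for centered $\varphi_i$ with exponential moments,
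\begin{equation}\label{eq:var}
\Var\Big(\sum_i\varphi_i\Big)\le\Lambda\sum_i\Var(\varphi_i).
\end{equation}

\begin{lemma}[Changing the long-run covariance]\label{lem:step}
Let $(a_n)$ be as in Theorem~\ref{theo:all}(b), let $X$ be regular with covariance $\Sigma$, and let $\Sigma'$ be positive definite on $V$. For all large $m$ there are regular sequences $X^m$, with the same marginal as $X$, such that the following hold.
\begin{enumerate}
\item[(i)] $\alpha_n(X^m)\le\alpha_n(X)+a_n/m$ for all $n\ge1$.
\item[(ii)] The laws of $n$ consecutive terms of $X^m$ and of $X$ are within $n/m$ in total variation.
\item[(iii)] The covariance of $X^m$ tends to $\Sigma'$ as $m\to\infty$.
\item[(iv)] As $\min(m,n)\to\infty$, the distance from the law of $Z_n(X^m)$ to the set of laws of Brownian motions with covariance $(1-\theta)\Sigma+\theta\Sigma'$, $\theta\in[0,1]$, tends to zero.
\end{enumerate}
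\end{lemma}

\begin{proof}
The construction involves an integer $J$, which is taken large after $m$ has been fixed. Constants $K$ may change from line to line, but do not depend on $m$, $J$ or $n$.

\emph{The Gaussian input.} Choose a basis $w_1,\dots,w_q$ of $V$ and numbers $\gamma_j>0$ with $\Sigma=\sum_jw_jw_j^\top$ and $\Sigma'=\sum_j\gamma_jw_jw_j^\top$. Put $b_h=a_{3h}$ and $c_J=(\sum_{h\le J}b_h/h)^{-1}$. Since $\sum_na_n/n=\infty$, we have $c_J\to0$. Let $W^1,\dots,W^q$ be independent stationary Gaussian sequences with unit variance and
\[
\Cov(W_0^j,W_h^j)=(\gamma_j-1)\,\frac{c_Jb_h}{2h}\,\ind(h\le J),\qquad h\ge1.
\]
To see that they exist, recall Young's inequality $\sum_{h\le l}\cos(hx)/h\ge-1$. By summation by parts, $c_J\sum_{h\le J}b_h\cos(hx)/h$ lies in $[-c_Jb_1,1]$. For large $J$, the spectral densities, normalized to equal one for white noise, thus lie in $[1/\kappa,\kappa]$, where $\kappa=\max_j\max(2,\gamma_j,1/\gamma_j)$.

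By Hilbert's inequality, for $h\ge1$,
\[
\Big|\Cov\Big(\sum_{i\le0}x_iW_i^j,\sum_{l\ge h}y_lW_l^j\Big)\Big|\le Kc_Jb_h\sum_{i\le0<l}\frac{|x_iy_l|}{l-i}\le\pi Kc_Jb_h\,|x|\,|y|,
\]
where $|\cdot|$ is the Euclidean norm. The two variances are at least $|x|^2/\kappa$ and $|y|^2/\kappa$. Hence $W=(W^1,\dots,W^q)$ satisfies
\begin{equation}\label{eq:alphaW}
\alpha_h(W)\le Kc_Jb_h\,\ind(h\le J).
\end{equation}
Furthermore, $\Var(W_1^j+\dots+W_\ell^j)=\ell\tau_j(\ell)^2$, where
\[
\tau_j(\ell)^2=1+(\gamma_j-1)\vartheta(\ell),\qquad\vartheta(\ell)=c_J\sum_{h\le J}\Big(1-\frac h\ell\Big)_+\frac{b_h}h.
\]
The function $\vartheta$ increases from $\vartheta(1)=0$ to $\vartheta(\infty)=1$. Differentiation in $\ell$ shows that
\begin{equation}\label{eq:slow}
0\le\vartheta(\ell')-\vartheta(\ell)\le c_Jb_1\log(\ell'/\ell),\qquad1\le\ell\le\ell'.
\end{equation}

\emph{Definition of $X^m$.} The vector $S_\ell(X)/\sqrt\ell$ converges to $N(0,\Sigma)$ in law and with its second moments, hence in the quadratic Wasserstein distance. Let $Y$ be standard normal in $\R^q$ and let $\eta$ be an independent uniform variable. Then there are measurable maps $\Psi_\ell$ such that the word $\Psi_\ell(Y,\eta)$ has the law of $(X_1,\dots,X_\ell)$ and
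\begin{equation}\label{eq:psi}
\Ex\Big|S_\ell\{\Psi_\ell(Y,\eta)\}-\sqrt\ell\sum_jY^jw_j\Big|^2=\ell\eps_\ell,\qquad\eps_\ell\to0.
\end{equation}
Take independent Bernoulli variables $\zeta_i$ with mean $1/m$ and uniform variables $\eta_i$, independent of each other and of $W$. Partition $\Z$ into blocks, starting a new block at each $i$ with $\zeta_i=1$. Fill a block $I$ with the word $\Psi_{|I|}(Y_I,\eta_{\min I})$, where
\[
Y_I^j=\frac1{\sqrt{|I|}\,\tau_j(|I|)}\sum_{i\in I}W_i^j.
\]
This defines a stationary sequence $X^m$. Denote the block containing $0$ by $I_0$.

Given $\zeta$, each $Y_I$ is standard normal, so each block has exactly the law of a stretch of $X$. This shows that the marginal is preserved, and it proves (ii). Given $\zeta$, the joint covariance of the $Y_I$ is at most $\Lambda=\kappa^2$ times the identity. Apply \eqref{eq:holder} to the intersections of the blocks with $\{1,\dots,n\}$. It follows that $X^m$ satisfies \eqref{eq:subg}, with the constant of $X$ multiplied by $\Lambda$. By Kolmogorov's criterion, the family of all $Z_n(X^m)$ is tight.

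\emph{Proof of (i).} Let $g=\ip{n/3}$. If a block starts in $[1,g]$, then $(X_i^m)_{i\le0}$ is determined by the inputs $(\zeta_i,\eta_i,W_i)$ with $i\le g$. If a block starts in $(n-g,n]$, then $(X_i^m)_{i\ge n}$ is determined by the inputs with $i>n-g$. These sets of inputs are at least $n/3$ apart. By \eqref{eq:alphaW},
\[
\alpha_n(X^m)\le Kc_Ja_n\ind(n\le3J)+2(1-1/m)^{\ip{n/3}}.
\]
In particular, $X^m$ mixes exponentially fast. Since $\inf_nna_n>0$, the last term is at most $a_n/(2m)$ for all $n$ beyond some $n_m$ that does not depend on $J$. For large $J$, this proves (i) for $n>n_m$.

For the remaining lags, let $A\in\sigma(X_i^m,i\le0)$ and $B\in\sigma(X_i^m,i\ge n)$. Split $X^m$ into its parts before, in and after $I_0$. Let $\Qb$ be the law under which $\zeta$ is unchanged and, given $\zeta$, the three parts keep their conditional laws but are independent. Decompose $A\cap B$ according to the word in $I_0$, and use the mixing of $W$ at both ends of $I_0$. This gives
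\[
|\Prob(A\cap B)-\Qb(A\cap B)|\le\rho_J:=\Ex\min\{1,2|\Ac|^{|I_0|}\alpha_1(W)\}.
\]
By \eqref{eq:alphaW} and dominated convergence, $\rho_J\to0$ as $J\to\infty$.

Under $\Qb$, the events $A$ and $B$ are independent given $\zeta$ and the word in $I_0$. Their conditional probabilities involve that word only at sites $i\le0$ and $i\ge n$, respectively. Hence the covariance of $\ind_A$ and $\ind_B$ given $\zeta$ is at most $\alpha_n(X)$ in absolute value. By stationarity of $X$, the variable $\Qb(A\mid\zeta)$ depends only on $(\zeta_i)_{i\le0}$, and $\Qb(B\mid\zeta)$ only on $(\zeta_i)_{i\ge1}$. These two variables are therefore independent. Altogether,
\[
\alpha_n(X^m)\le\alpha_n(X)+3\rho_J,
\]
which proves (i) for $n\le n_m$ if $J$ is large.

\emph{Proof of (iii).} Put $T_n=\sum_{i=1}^n\sum_jW_i^jw_j$, so that
\begin{equation}\label{eq:covT}
\Cov(T_n)=n\{(1-\vartheta(n))\Sigma+\vartheta(n)\Sigma'\}.
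\end{equation}
Given $\zeta$, the increment of $S(X^m)-T$ over a block $I$ of length $\ell$ is a centered function of $(Y_I,\eta_{\min I})$. By \eqref{eq:psi}, its second moment is at most $\ell\eps_\ell'$, where
\[
\eps_\ell'=2\eps_\ell+2\sum_j|w_j|^2\{\tau_j(\ell)-1\}^2.
\]
We apply \eqref{eq:var} to the blocks contained in $\{1,\dots,n\}$. By stationarity, the sum of $|I|\eps'_{|I|}$ over these blocks has mean at most $n\Ex\eps'_{|I_0|}$. The at most two incomplete blocks contribute second moments of order $\Ex|I_0|\le2m$. Thus
\begin{equation}\label{eq:approx}
\Ex|S_n(X^m)-T_n|^2\le K(n\delta_m+m),\qquad\delta_m=\Ex\eps'_{|I_0|}.
\end{equation}
By \eqref{eq:slow}, $\tau_j(\ell)\to1$ boundedly as $J\to\infty$. We take $J$ so large that $\delta_m\le2\Ex\eps_{|I_0|}+1/m$ and $c_J\le1/m$. Then $\delta_m\to0$, since $|I_0|\to\infty$ in probability as $m\to\infty$. Letting $n\to\infty$ in \eqref{eq:covT} and \eqref{eq:approx} proves (iii). It also follows that $X^m$ is regular for large $m$.

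\emph{Proof of (iv).} Let $\tilde X^m$ be the sequence obtained by filling the blocks independently. For fixed $m$ and $\zeta$, any finitely many $Y_I$ converge in total variation to independent vectors as $J\to\infty$. Our last requirement on $J$ is that the first $m^2$ terms of $X^m$ and $\tilde X^m$ be within $1/m$ in total variation.

Let $m,n\to\infty$ along a sequence. By passing to a subsequence, it suffices to treat two cases.

Suppose that $n/m$ is bounded. Then we may replace $X^m$ by $\tilde X^m$, and the number of blocks meeting $\{1,\dots,n\}$ is tight. Consider any deterministic partitions of $\{1,\dots,n\}$ into a bounded number of intervals, filled with independent stretches of $X$. Along subsequences on which the rescaled endpoints converge, the functional central limit theorem for $X$ applies to each piece. So the polygonal process converges to Brownian motion with covariance $\Sigma$, uniformly over such partitions. Conditioning on $\zeta$ gives the same limit for $Z_n(\tilde X^m)$.

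Suppose instead that $n/m\to\infty$ and $\vartheta(n)\to\theta$. By \eqref{eq:slow}, $\vartheta(\ip{sn})\to\theta$ for every $s\in(0,1]$. The Gaussian process $n^{-1/2}T_{\ip{sn}}$ is built from stationary increments. By \eqref{eq:covT}, its finite-dimensional laws therefore converge to those of Brownian motion with covariance $(1-\theta)\Sigma+\theta\Sigma'$. By \eqref{eq:approx}, the same holds for $Z_n(X^m)$, and tightness was shown above.
\end{proof}

The second lemma bounds the limiting variance from below by a truncated variance at a finite scale, uniformly over sequences. Iteration over scales under logarithmic mixing rates is classical for ordinary variances, see \cite{Bra81} and the survey \cite{MerPelUte06}. Truncation lets us work with $\alpha_n$ and a first moment only.

\begin{lemma}\label{lem:trunc}
Let $b>1$ and $K<\infty$. There are $M_n\to\infty$ and $\delta_n\to0$, depending only on $b$ and $K$, with the following property. Let $(\xi_i)$ be a real stationary sequence with the same law as $(-\xi_i)$, with $\Ex|\xi_0|\le K$ and $\alpha_n(\xi)\le K\{\log(n+1)\}^{-b}$. If $T_n=n^{-1/2}\sum_{i=1}^n\xi_i\weak N(0,\sigma^2)$, then
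\[
\sigma^2\ge\min\{1,\Ex(T_n^2\wedge M_n)\}-\delta_n,\qquad n\ge2.
\]
\end{lemma}

\begin{proof}
We first show that, for integers $n,r,q\ge2$ and real $M\ge1$,
\begin{equation}\label{eq:onestep}
\Ex(T_{rn}^2\wedge M)\ge\min\{1,\Ex(T_n^2\wedge r)\}-K'\{M^{1-q}+Mr(\log n)^{-b}\},
\end{equation}
where $K'$ denotes constants depending only on $b$, $K$ and $q$.

Let $Y_1,\dots,Y_r$ be independent copies of $T_n$ and $Y=r^{-1/2}\sum_jY_j$. In both $T_{rn}$ and $Y$, delete the last $g=\ip{n^{1/4}}$ terms of each of the $r$ blocks. The function $x^2\wedge M$ is Lipschitz with constant $2\sqrt M$, so each expectation changes by at most $2K\sqrt{Mr}\,n^{-1/4}$. After the deletion, the characteristic functions differ by at most $16r\alpha_g(\xi)$, by the covariance inequality for bounded variables. Now $x^2\wedge M=M-M(1-x^2/M)_+$, and $(1-x^2)_+$ has an integrable Fourier transform. Hence
\[
|\Ex(T_{rn}^2\wedge M)-\Ex(Y^2\wedge M)|\le K'Mr(\log n)^{-b}.
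\]

Put $Q=\lambda r^{-1}\sum_j(Y_j^2\wedge r)$, with $\lambda\in(0,1]$ chosen such that $\Ex Q=\min\{1,\Ex(T_n^2\wedge r)\}$. This is a sum of independent $[0,1]$-valued variables with $\Ex Q\le1$, so $\Ex e^Q\le e^{e-1}$. Given $|Y_1|,\dots,|Y_r|$, the variable $Y$ is a Rademacher sum with variance at least $Q$. Multiply it by a factor in $[0,1]$ to obtain a Rademacher sum $\tilde Y$ with conditional variance exactly $Q$. By the inequality $x^2\wedge M\ge x^2-M^{1-q}x^{2q}$ and Khintchine's inequality,
\[
\Ex(Y^2\wedge M)\ge\Ex(\tilde Y^2\wedge M)\ge\Ex Q-K'M^{1-q}\Ex Q^q.
\]
This proves \eqref{eq:onestep}.

Write $b=1+3\eps$, put $r_k=\lceil k^\eps\rceil+1$, and fix $q$ with $\eps(q-1)\ge1+\eps$. Given $n$, let $k_0=\ip{\log_2n}$, $n_{k_0}=n$ and $n_{k+1}=r_kn_k$, so that $n_k\ge2^k$. Put $t_k=\min\{1,\Ex(T_{n_k}^2\wedge r_k)\}$. Inequality \eqref{eq:onestep} with $r=r_k$ and $M=r_{k+1}$ gives $t_{k+1}\ge t_k-K'k^{-1-\eps}$. Therefore
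\[
t_k\ge t_{k_0}-\delta_n\quad\text{for all }k\ge k_0,\qquad\delta_n=K'\sum_{l\ge k_0}l^{-1-\eps}.
\]
Apply \eqref{eq:onestep} once more to $n_k$ and $r_k$, now with $M$ fixed, and let $k\to\infty$. We obtain $\sigma^2\ge t_{k_0}-\delta_n-K'M^{1-q}$. Letting $M\to\infty$ proves the lemma with $M_n=r_{k_0}$.
\end{proof}

The last lemma is a standard bound. In our applications, right-continuity reduces the suprema to countable ones.

\begin{lemma}\label{lem:vc}
Let $\bm U_1,\dots,\bm U_n$ be conditionally independent given a $\sigma$-field $\Gc$. Let $\Dc$ be a countable family of sets $[\bm0,\bm x]\setminus[\bm0,\bm y]$ with $\bm x,\bm y\in[0,1]^{d+1}$, and let $\nu_n=\sup_{D\in\Dc}n^{-1}\sum_{i=1}^n\ind_D(i/n,\bm U_i)$. Then, with $K_d$ depending only on $d$,
\[
\Ex\sup_{D\in\Dc}\bigg|\frac1{\sqrt n}\sum_{i=1}^n\big[\ind_D(i/n,\bm U_i)-\Ex\{\ind_D(i/n,\bm U_i)\mid\Gc\}\big]\bigg|\le K_d\,\Ex\nu_n^{1/4}.
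\]
\end{lemma}

\begin{proof}
Symmetrize conditionally on $\Gc$. The sets form a Vapnik--Chervonenkis class whose index is bounded in terms of $d$. Given the observations, the entropy bound for the Rademacher process is therefore a constant times $\int_0^{\sqrt{\nu_n}}\sqrt{\log(e/x)}\,dx$, which is of order at most $\nu_n^{1/4}$. See Lemma 2.3.6, Theorem 2.6.4 and Corollary 2.2.8 in \cite{VanWel96}.
\end{proof}

\end{document}
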